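\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[left=2cm,right=2cm,top=2.8cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ii}{{\rm i}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}[1]{[\![#1]\!]}
\newcommand{\hd}[1]{\medskip\noindent\textbf{\textit{#1.}}\ }

\begin{document}
\title[Arithmetic and the speed of convergence to quasi-stationarity]{Arithmetic and the speed of convergence\\ to quasi-stationarity in L\'evy-driven queues}
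\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the workload of a stationary L\'evy-driven queue, conditioned on a long busy period, approaches its quasi-stationary distribution in total variation. The input may jump in both directions. We assume that its Laplace exponent $\psi$ has a negative minimum at an interior point $\theta>0$ of its domain, and that its potential measure is not singular. Up to constant factors in time and in size, the largest distance after time $t$ is
\[
\frac1t+\sup_{|u|\ge1}\left|\frac{e^{t(\psi(\theta+\ii u)-\psi(\theta))}}{\psi(\theta+\ii u)}\right|.
\]
We deduce necessary and sufficient conditions for the speed $1/t$ and for the existence of each further term of the expansion. For an $M/G/1$ queue with finitely many service times, spanning a space of dimension $d$ over $\mathbb Q$, the answer is Diophantine. The speed $1/t$ is impossible for $d\le2$. For $d=3$ it holds exactly when the ratios of the service times are badly approximable. For $d\ge4$ it holds for almost all ratios and for all algebraic ones. For every $d\ge2$ the convergence can be arbitrarily slow.
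\end{abstract}
\maketitle

\section{Introduction}
We study a queue whose net input is a L\'evy process $X$ drifting to $-\infty$. Its workload is
\[
Q(t)=Q(0)+X(t)-\min\Big\{0,\ \inf_{s\le t}(Q(0)+X(s))\Big\}.
\]
The stationary law $\pi$ of $Q$ is the law of $M=\sup_{t\ge0}X(t)$, and we write $\PP_\pi$ when $Q(0)$ has this law. Let $T=\inf\{t\ge0:Q(t)=0\}$ be the end of the current busy period, and put
\[
\mu_t(dy)=\PP_\pi(Q(t)\in dy\mid T>t).
\]
We ask how fast $\mu_t$ approaches its limit $\nu$, the \emph{quasi-stationary distribution} or Yaglom limit.

Limits of this kind were obtained by Iglehart \cite{Ig} for random walks, by Kyprianou and Palmowski \cite{KP} for L\'evy processes, and by Mandjes, Palmowski and Rolski \cite{MPR} for the stationary queue. Polak and Rolski \cite{PR} found the speed $1/t$ for birth--death and Brownian models and, as reported in \cite{PV}, conjectured it for L\'evy input. Palmowski and Vlasiou \cite{PV} obtained this speed for the Laplace transform of $(Q(0),Q(t))$, together with a \emph{second-order quasi-stationary measure}. They assume that $X$ is spectrally one-sided and that the inverse of its Laplace exponent is analytic in a sector wider than a half-plane. O\c{c}afrain \cite{Oc} proved a $1/t$ bound in Wasserstein distance for Brownian motion with drift. Expansions to higher order are known for killed random walks that are lattice or absolutely continuous; see Denisov, Tarasov and Wachtel \cite{DTW} and Tarasov \cite{Ta}. These works leave open what the speed is when the input has no such regularity.

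We answer this for two-sided input whose Laplace exponent $\psi$ has a negative minimum at an interior point $\theta>0$ of its domain. We also assume that the potential measure of $X$ is not singular. This is automatic for one-sided input, and it is necessary for $\mu_t$ to approach the absolutely continuous law $\nu$ in total variation. Put
\begin{equation}\label{rho}
g(u)=\psi(\theta)-\Re\psi(\theta+\ii u)\ge0,\qquad
\rho(t)=\sup_{|u|\ge1}\frac{e^{-tg(u)}}{|\psi(\theta+\ii u)|}.
\end{equation}
Theorem \ref{main} gives constants $c,C>0$ such that, for large $t$,
\begin{equation}\label{intro}
c\Big(\frac1t+\rho(Ct)\Big)\le\sup_{s\ge t}\|\mu_s-\nu\|\le C\Big(\frac1t+\rho(ct)\Big).
\end{equation}
It also shows that $\rho$ is the only obstruction to a full expansion of $\mu_t$ in powers of $1/t$. This yields a necessary and sufficient condition for the $1/t$ law, and one for each further term (Corollary \ref{crit}).

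The condition fails for very simple queues. For an $M/G/1$ queue with service times $1$ and $\sqrt2$, the supremum in \eqref{intro} is of order $t^{-1/2}$. If there are finitely many service times, the second-order measure can exist as a limit in total variation only when at least four of them are rationally independent. Each further term requires two more (Theorem \ref{mg1}). With two incommensurable service times, even the expansion of the Laplace transform fails (Proposition \ref{lap}). So the $1/t$ conjecture is false for unrestricted light-tailed input, and the analyticity assumption of \cite{PV} cannot simply be dropped.

For sums of independent variables without killing, the effect of Diophantine properties on error terms is known; see Breuillard \cite{Br} and Dolgopyat and Fernando \cite{DF}. Here the stationary start plays an essential part. It integrates the Wiener--Hopf factor once in time, which produces the denominator in \eqref{rho} and allows convergence in total variation even when $X(t)$ is purely atomic. Bounds with constants inside the time argument also occur in the theory of non-uniform stability of semigroups \cite{BD}. Our proof uses convolution algebras in the spirit of Chover, Ney and Wainger \cite{CNW}, and Stone's splitting of a non-singular measure \cite{St66}. Its main point is that the near-zeros of $g$ oscillate in time at well separated frequencies. They can therefore be summed for the upper bound, and isolated one at a time for the lower bound.

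We do not treat heavy-tailed input, or a minimum of $\psi$ on the boundary of its domain. We also consider $Q(t)$ alone. In the $M/G/1$ examples above, $Q(t)-Q(0)$ takes countably many values on $\{T>t\}$, so the pair cannot converge in total variation to a law with a density.

Section \ref{prel} collects notation and basic facts. Section \ref{res} contains the main results and derives them from one proposition, which is proved in Section \ref{proof}. Section \ref{ex} treats examples.

\section{Preliminaries}\label{prel}
For background on L\'evy processes see \cite{Ky,Sa}. Let $\psi(z)=\log\EE e^{zX(1)}$. We write $\cM$ for the Banach algebra of finite complex measures on $[0,\infty)$, with convolution and the total variation norm $\|\cdot\|$, and $\mu(f)=\int f\,d\mu$. If $A(ds,dy)$ is a finite measure on $\RR\times[0,\infty)$, or an integrable $\cM$-valued function of time, its transform is
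\[
\tilde A(z)=\int e^{-zs}A(ds,\cdot)\in\cM,\qquad z\in\ii\RR .
\]
For $A$ carried by $s\ge0$ we also allow $\Re z>0$. The symbol $O(t^{-\infty})$ means $O(t^{-J})$ for every $J$. Positive constants $c,C$ may change from line to line.

\hd{Assumptions}
\begin{itemize}
\item[\bf(A)] $X$ is not identically zero, and there is $\theta>0$ such that $\psi$ is finite near $\theta$ and $\psi'(\theta)=0$.
\item[\bf(B)] The measure $\int_0^\infty e^{-s}\PP(X(s)\in\cdot)\,ds$ is not singular with respect to Lebesgue measure.
\end{itemize}
Under (A), $\gamma:=-\psi(\theta)$ and $\sigma^2:=\psi''(\theta)$ are positive, and $X$ drifts to $-\infty$. Given (A), condition (B) holds for all spectrally one-sided processes \cite[Chapter 8]{Ky}.

Let $P_s(dy)=e^{\theta y+\gamma s}\PP(X(s)\in dy)$. These are the laws of a centred L\'evy process with characteristic exponent
\[
\Psi(u)=\psi(\theta+\ii u)+\gamma=-\tfrac12\sigma_0^2u^2+\int(e^{\ii ux}-1-\ii ux)\,\Pi^*(dx).
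\]
Its L\'evy measure $\Pi^*$ has exponential tails on both sides, and $g=-\Re\Psi$. Note that $|\psi(\theta+\ii u)|\asymp1+|\Psi(u)|$. Condition (B) passes to $P_s$, because $P_s$ is equivalent to the law of $X(s)$. Put $w(y)=e^{-\theta y}\one_{\{y>0\}}$. By the Berry--Esseen theorem, $P_s(w)\le C(1+s)^{-1/2}$.

\hd{Asymptotic expansions}
A \emph{filter} is an even real Schwartz function $k$ such that $\tilde k$ has compact support and equals $1$ near $0$. Thus $\int k=1$, and all higher moments of $k$ vanish. Call a bounded measurable $f:\RR\to\cM$ \emph{regular} if it has a complete asymptotic expansion
\begin{equation}\label{reg}
f(t)\sim\sum_{j\ge0}\frac{\alpha_j}{\Gamma(-j-1/2)}\,t^{-j-3/2},\qquad t\to\infty,
\end{equation}
with $\alpha_j\in\cM$. Taylor's formula then gives $(k*f)(t)=f(t)+O(t^{-\infty})$. The next lemma is classical; see \cite{Li} for the scalar case.

\begin{lemma}\label{tauber}
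\textup{(a)} If $f$ satisfies \eqref{reg} and decreases rapidly at $-\infty$, then for each $J$ the function $\tilde f(z)-\sum_{j<J}\alpha_jz^{j+1/2}$ is of class $C^J$ on $\ii\RR$.

\textup{(b)} Suppose that $\tilde f(z)=A(z)+\sqrt zB(z)$ on $\ii\RR$, with $A,B$ smooth and compactly supported, and that $f$ is continuous. Then \eqref{reg} holds, where $\sum\alpha_jz^j$ is the Taylor series of $B$.
\end{lemma}
\begin{proof}
The tempered distribution $t_+^{-j-3/2}/\Gamma(-j-1/2)$ has transform $z^{j+1/2}$, and cutting it off near $t=0$ changes the transform by an entire function. In (a), the remainder after $J$ terms is integrable against $|t|^J$. In (b), take a filter $k$. The function $\tilde f-\tilde k\sum_{j<J}\alpha_jz^{j+1/2}$ is $C^J$ with compact support, so its inverse transform is $O(t^{-J})$.
\end{proof}

\hd{Master formula}
Let $G=\inf\{t:\sup_{s\le t}X(s)=M\}$. By the Wiener--Hopf factorization \cite[Section 45]{Sa}, for $\Re q,\Re\beta\ge0$,
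\begin{equation}\label{WH}
\EE e^{-qG-\beta M}=\exp\int(e^{-qs-\beta y}-1)\Lambda(ds,dy),\qquad
\Lambda(ds,dy)=\frac{e^{-\gamma s}}s\,w(y)P_s(dy)\,ds\quad(s>0).
\end{equation}
We also have (compare \cite{IM})
\begin{equation}\label{dual}
\PP_\pi(Q(t)\in dy,\ T>t)=\PP(M\in dy,\ G>t).
\end{equation}
Indeed, by quasi-left-continuity, $\{T>t\}$ agrees almost surely with $\{Q(0)+\inf_{s\le t}X(s)>0\}$, and there $Q(t)=Q(0)+X(t)$. Time reversal replaces $\inf_{s\le t}X(s)$ by $X(t)-\sup_{s\le t}X(s)$. Realizing $Q(0)$ as $\sup_{s\ge t}X(s)-X(t)$ then gives \eqref{dual}.

Define
\[
N(ds,dy)=e^{\gamma s}\PP(G\in ds,M\in dy),\qquad K(ds,dy)=a(s)w(y)P_s(dy)\,ds,\qquad a(s)=\frac{1-e^{-s}}s\one_{\{s>0\}}.
\]
Splitting $\Lambda=e^{-s}\Lambda+(1-e^{-s})\Lambda$ in \eqref{WH} gives
\begin{equation}\label{master}
N=N_0*\exp(K),
\end{equation}
where $\exp$ is the convolution exponential and $N_0$ is a finite measure with $N_0(s>t)=O(e^{-t/2})$. We have $K(s>t)=O(t^{-1/2})$ and $K^{*j}(s>t)\le j\|K\|^{j-1}K(s>t/j)$. Hence $N$ is finite and $N(s>t)=O(t^{-1/2})$.

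Let $\cI A(t)=\int_{s>t}e^{-\gamma(s-t)}A(ds,\cdot)$. This is a convolution in time, with multiplier $1/(\gamma-z)$. Put
\[
n_t=\cI N(t),\qquad S(t)=n_t(1),\qquad t\in\RR.
\]
By \eqref{dual}, $S(t)=e^{\gamma t}\PP_\pi(T>t)$ and $n_t=S(t)\mu_t$ for $t\ge0$.

\hd{Quasi-stationary distribution}
For $0<\lambda\le\gamma$, let $\vartheta_\lambda\in(0,\theta]$ solve $\psi(\vartheta_\lambda)=-\lambda$, and define
\[
\nu_\lambda=\frac{\EE[e^{\lambda G};M\in\cdot\,]}{\EE e^{\lambda G}}*\big(\vartheta_\lambda e^{-\vartheta_\lambda y}dy\big),\qquad \nu=\nu_\gamma .
\]
The law $\nu$ is the Yaglom limit of \cite{KP,MPR}. We use only the formula above.

\begin{remark}
If (B) fails, then $\|\mu_t-\nu\|=2$ for all $t$. Indeed, let $e$ be an independent standard exponential time. The law of $\sup_{s\le e}X(s)$ is a convolution factor of the law of $X(e)$, so it is singular. Given $X$, this supremum equals $M$ with positive probability. So $M$ has a singular law, and by \eqref{dual} $\mu_t$ is singular, whereas $\nu$ has a density.
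\end{remark}

\section{Main results}\label{res}
Everything follows from a splitting of $n_t$ into a slowly varying part and an oscillating part.

\begin{proposition}\label{key}
Assume \textup{(A)} and \textup{(B)}. There is a filter $k$ for which $n^\flat=k*n$ and $n^\sharp=n-n^\flat$ have the following properties.
\begin{enumerate}
\item[(i)] The function $n^\flat$ is regular. Its coefficients in \eqref{reg} are the Taylor coefficients at $0+$ of a smooth function $b(z)=-c_*(z)\nu_{\gamma-z}$, where $c_*$ is scalar and $c_*(0)>0$.
\item[(ii)] For every $J$ there are $c,C>0$ such that, for large $t$,
\[
c\rho(Ct)-Ct^{-J}\le t^{3/2}\sup_{s\ge t}\|n^\sharp_s\|\le C\rho(ct)+Ct^{-J}.
\]
\end{enumerate}
\end{proposition}

\begin{theorem}\label{main}
Assume \textup{(A)} and \textup{(B)}. There are finite signed measures $\xi_1,\xi_2,\dots$, with
\[
\xi_1=\frac32\,\frac{\partial\nu_\lambda}{\partial\lambda}\Big|_{\lambda=\gamma-}\ne0,
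\]
such that the following holds. For $J\ge0$ put
\[
D_J(t)=\sup_{s\ge t}\Big\|\mu_s-\nu-\sum_{j=1}^J\xi_js^{-j}\Big\|.
\]
Then there are $c,C>0$, depending on $X$ and $J$, such that for large $t$
\begin{equation}\label{DJ}
c\rho(Ct)-Ct^{-J-1}\le D_J(t)\le C\rho(ct)+Ct^{-J-1}.
\end{equation}
Moreover, $D_0(t)\ge c/t$ for large $t$, so that \eqref{intro} holds.
\end{theorem}

\begin{proof}
Put $S^\flat=n^\flat(1)$ and $S^\sharp=n^\sharp(1)$. By Proposition \ref{key}(i), $S^\flat(t)\sim c_*(0)t^{-3/2}/(2\sqrt\pi)$, and $\mu^\flat_t:=n^\flat_t/S^\flat(t)$ has a complete expansion $\nu+\sum_j\xi_jt^{-j}$. Since $\Gamma(-1/2)/\Gamma(-3/2)=-3/2$, the first two terms of $n^\flat_t$ are proportional to $b(0)-\frac3{2t}b'(0)$. This gives the formula for $\xi_1$. Let $E(t)=\sup_{s\ge t}\|\mu_s-\mu^\flat_s\|$. Then $|D_J(t)-E(t)|\le Ct^{-J-1}$, so it suffices to prove \eqref{DJ} for $E$. We use the identities
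\begin{equation}\label{ids}
n^\sharp=S^\flat(\mu-\mu^\flat)+S^\sharp\mu=S(\mu-\mu^\flat)+S^\sharp\mu^\flat .
\end{equation}
The first gives $\|\mu_t-\mu_t^\flat\|\le Ct^{3/2}\|n_t^\sharp\|$, and the upper bound follows from Proposition \ref{key}(ii).

For the lower bound we must control $S^\sharp$ by $E$. Let $h_r(x)=e^{\gamma r}\PP_x(T>r)$ for $0\le r\le1$. The Markov property gives $S(s+r)=n_s(h_r)$ for $s\ge0$. After convolution with $k$, the same relation holds for the $\flat$ parts and for the $\sharp$ parts, up to $O(s^{-\infty})$ and uniformly in $r$. In particular,
\[
\mu_s^\flat(h_r)=1-\frac{3r}{2s}+O(s^{-2}).
\]
Hence $\xi_1(h_1)=-3/2$ and $\xi_1\ne0$. Also $S^\sharp(s)=O(s^{-3/2})$, because $\rho$ is bounded. Applying \eqref{ids} to $h_r$ therefore gives
\[
|S^\sharp(s+r)-S^\sharp(s)|\le Cs^{-3/2}E(s)+Cs^{-1}|S^\sharp(s)|+O(s^{-\infty}).
\]
Fix a filter $k_1$ such that $\tilde k=1$ on the support of $\tilde k_1$. Then $k_1*S^\sharp=0$, that is,
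\[
S^\sharp(t)=\int k_1(r)\big(S^\sharp(t)-S^\sharp(t-r)\big)\,dr .
\]
The range $|r|>t/2$ contributes $O(t^{-\infty})$. Thus $\Sigma(t)=\sup_{s\ge t}|S^\sharp(s)|$ satisfies
\[
\Sigma(t)\le Ct^{-3/2}E(t/2)+Ct^{-1}\Sigma(t/2)+O(t^{-\infty}).
\]
Iterating $J+1$ times and using \eqref{ids} again, we get
\[
t^{3/2}\sup_{s\ge t}\|n_s^\sharp\|\le CE(2^{-J-1}t)+Ct^{-J-1}.
\]
The lower bound in \eqref{DJ} now follows from Proposition \ref{key}(ii).

Finally, fix a nonzero $\varphi\ge0$ in $C_c^\infty(1,2)$. Convolution with $k$ changes the function $\varphi(s/t)s^{-j}$ by $O(t^{-\infty})$ in $L^1$. Hence $\int\varphi(s/t)s^{-j}n^\sharp_s\,ds=O(t^{-\infty})$ for each $j\ge0$. By the second identity in \eqref{ids} and the expansion of $\mu^\flat$,
\begin{equation}\label{avg}
\int\varphi(s/t)S(s)(\mu_s-\mu_s^\flat)\,ds=O(t^{-\infty}),\qquad
\int\varphi(s/t)S(s)s^{-j}\,ds\asymp t^{-j-1/2}.
\end{equation}
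Since $S\ge0$ and $\xi_1\ne0$, this gives
\[
Ct^{-1/2}D_0(t)\ge\Big\|\int\varphi(s/t)S(s)(\mu_s-\nu)\,ds\Big\|\ge ct^{-3/2}.\qedhere
\]
\end{proof}

With the convention $\inf\emptyset=\infty$, define
\[
\cL_J=\lim_{\varepsilon\downarrow0}\ \inf\big\{|\psi(\theta+\ii u)|\,g(u)^J:\ |u|\ge1,\ g(u)\le\varepsilon\big\}.
\]
We say that $\mu_t$ has an \emph{expansion of order $J$} if $\|\mu_t-\nu-\sum_{j=1}^J\eta_jt^{-j}\|=o(t^{-J})$ for some finite signed measures $\eta_j$. For $J=1$ this says that the second-order quasi-stationary measure exists as a limit in total variation.

\begin{corollary}\label{crit}
Assume \textup{(A)} and \textup{(B)}.
\begin{enumerate}
\item[(i)] $\|\mu_t-\nu\|\to0$ if and only if $g(u)>0$ for all $u\ne0$.
\item[(ii)] $\|\mu_t-\nu\|=O(1/t)$ if and only if $\cL_1>0$. If $\cL_1=0$, there is a bounded continuous function $f$ with $\limsup_{t\to\infty}t|\mu_t(f)-\nu(f)|=\infty$.
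\item[(iii)] For $J\ge1$, an expansion of order $J$ exists if and only if $\cL_J=\infty$. In that case $\eta_j=\xi_j$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $g$ has a nonzero root, it vanishes at all multiples of that root, so $\rho$ is bounded below. Otherwise $\rho(t)\to0$, because by Lemma \ref{reson} below the sets $\{u:g(u)\le\varepsilon,\ |\Psi(u)|\le L\}$ are bounded for small $\varepsilon$ and all $L$. This proves (i).

Next, $t^Je^{-tg}$ attains its maximum $(J/e)^Jg^{-J}$ at $t=J/g$, and frequencies with $g(u)>\varepsilon$ contribute at most $e^{-\varepsilon t}/\gamma$ to $\rho(t)$. Hence
\[
\limsup_{t\to\infty}t^J\rho(t)=(J/e)^J/\cL_J .
\]
By \eqref{avg} and induction on $j$, any expansion has $\eta_j=\xi_j$. Both criteria now follow from \eqref{DJ}. The last claim in (ii) is the uniform boundedness principle in $C_0[0,\infty)$.
\end{proof}

\section{Proof of Proposition \ref{key}}\label{proof}

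\hd{Resonances}
The formula for $\Psi$ and the Cauchy--Schwarz and H\"older inequalities give
\begin{gather}
|\Psi(u+v)-\Psi(u)-\Psi(v)|\le2\sqrt{g(u)g(v)},\label{add}\\
|\Psi'(u)|\le C\sqrt{g(u)},\qquad|\Im\Psi'(u)|\le Cg(u)^{3/4},\qquad|\Psi''(u+v)+\sigma^2|\le C\big(\sqrt{g(u)}+|v|\big).\label{der}
\end{gather}
For example, the expression in \eqref{add} is $-\sigma_0^2uv+\int(e^{\ii ux}-1)(e^{\ii vx}-1)\Pi^*(dx)$, and $\Im\Psi'(u)=\int x(\cos ux-1)\Pi^*(dx)$. By \eqref{add}, $\sqrt g$ is subadditive.

\begin{lemma}\label{reson}
There are constants $\ell\in(0,1]$, $\kappa>0$, $\delta\in(0,\ell/2)$ and $\varepsilon>0$ for which the set
\[
\Omega=\{\omega\in\RR:\ g'(\omega)=0,\ g(\omega)\le\varepsilon\}\ni0,
\]
the intervals $I_\omega=[\omega-\delta,\omega+\delta]$ and the numbers $\tau_\omega=\Im\Psi(\omega)$ have the following properties.
\begin{enumerate}
\item[(a)] Distinct points of $\Omega$ are at least $\ell$ apart. If $g(u)\le\varepsilon$, then $u\in I_\omega$ for some $\omega\in\Omega$.
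\item[(b)] For $\omega\in\Omega$ and $|\eta|\le\delta$, we have $g(\omega+\eta)\ge g(\omega)+\sigma^2\eta^2/4$ and $|\Psi(\omega+\eta)-\ii\tau_\omega|\le\kappa/4$.
\item[(c)] For distinct $\omega,\omega'\in\Omega$, we have $|\tau_\omega-\tau_{\omega'}|\ge\frac12|\Psi(\omega-\omega')|\ge\kappa$.
\item[(d)] For $t\ge1$, we have $\sum_{\omega\in\Omega\setminus\{0\}}e^{-2tg(\omega)}\tau_\omega^{-2}\le C\big(\rho(t/8)+e^{-ct}\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{der}, we can choose $\ell$ so that $g''\ge\sigma^2/2$ within distance $\ell$ of every point at which $g$ is small enough. The probability measure $R=\int_0^\infty e^{-s}P_s\,ds$ is not singular, and its Fourier transform is $1/(1-\Psi)$. The modulus of this transform is therefore bounded away from $1$ on $|u|\ge\ell$. So there is $\kappa>0$ with $|\Psi(u)|\ge2\kappa$ for $|u|\ge\ell$.

Choose $\delta$ small, and then $\varepsilon\le\kappa/4$ small. If $g(u)\le\varepsilon$, then $|g'(u)|\le C\sqrt\varepsilon$, so $g$ has a local minimum within distance $\delta$ of $u$. Now (a) and (b) follow from convexity and \eqref{der}. By \eqref{add},
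\[
2\kappa\le|\Psi(\omega-\omega')|\le|\tau_\omega-\tau_{\omega'}|+4\varepsilon,
\]
which gives (c).

For (d), define $\rho_0$ as $\rho$, but with the supremum over $|u|\ge\ell$. Then $\rho_0(t)\le C\rho(t)+Ce^{-ct}$. This is clear if $g>0$ on $[\ell,1]$, and otherwise $\rho$ is bounded below. For $j\ge1$ let $\Omega_j=\{\omega\in\Omega:tg(\omega)<j\}$. Distinct $\omega,\omega'\in\Omega_j$ satisfy $tg(\omega-\omega')\le4j$. So by (c),
\[
|\tau_\omega-\tau_{\omega'}|\ge c\,|\psi(\theta+\ii(\omega-\omega'))|\ge c\,e^{-j/2}/\rho_0(t/8).
\]
Since $0\in\Omega_j$ and $\tau_0=0$, this spacing gives $\sum_{\omega\in\Omega_j\setminus\{0\}}\tau_\omega^{-2}\le Ce^j\rho_0(t/8)^2$. Multiply by $e^{-2(j-1)}$ and sum over $j$.
\end{proof}

\hd{The process without killing}
Let $f:\RR\to\mathbb C$ vanish on $(-\infty,t)$, where $t\ge2$, and suppose that $\|f\|_*:=\|f\|_{L^1}+\operatorname{Var}f$ is finite. Then $F(z)=\int f(s)e^{sz}ds$ satisfies
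\begin{equation}\label{F}
|F(z)|\le C\|f\|_*\,\frac{e^{t\Re z}}{1+|z|},\qquad\Re z\le0.
\end{equation}
For $\Omega'\subset\Omega$, define elements of $\cM$ by
\[
\langle f\rangle(dy)=w(y)\int f(s)P_s(dy)\,ds,\qquad
\langle f\rangle_{\Omega'}(dy)=\frac{w(y)}{2\pi}\Big(\sum_{\omega\in\Omega'}\int_{I_\omega}F(\Psi(u))e^{-\ii uy}du\Big)dy.
\]
The sum converges in $L^2(dy)$, by \eqref{F} and Lemma \ref{reson}(b),(c).

\begin{lemma}\label{free}
We have $\|\langle f\rangle-\langle f\rangle_\Omega\|\le Ce^{-ct}\|f\|_*$ and
\begin{equation}\label{sieve}
\|\langle f\rangle_{\Omega'}\|\le C\int_{-\delta}^\delta\Big(\sum_{\omega\in\Omega'}|F(\Psi(\omega+\eta))|^2\Big)^{1/2}d\eta .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Omega$ is $\ell$-separated, Schur's test gives
\[
\int e^{-\theta|y|}\Big|\sum_\omega c_\omega e^{-\ii\omega y}\Big|^2dy=\sum_{\omega,\omega'}\frac{2\theta\,c_\omega\bar c_{\omega'}}{\theta^2+(\omega-\omega')^2}\le C\sum_\omega|c_\omega|^2 .
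\]
Writing $u=\omega+\eta$ and applying Cauchy--Schwarz for each $\eta$ proves \eqref{sieve}.

For the first claim, we split $f$ into pieces and assume that it is supported in $[j,j+1]$, with $j\ge2$ and $\|f\|_*=1$. Let $V=\int f(s)P_s\,ds$ and $m=\lfloor j/2\rfloor$. Hats denote Fourier transforms in space, so that $\hat V=F(\Psi)$.

Write $R=R_1+R_2$ with $R_1,R_2\ge0$, where $R_1$ has a bounded density and $R_2$ has mass $p\in(0,1)$. Then
\[
R^{*m}-R_2^{*m}=R_1*\sum_{i<m}R^{*i}*R_2^{*(m-1-i)}
\]
has a density bounded uniformly in $m$. Also, $R^{*m}$ is the mixture of the $P_s$ by a Gamma$(m,1)$ density, so $\int_m^{m+1}P_s\,ds\le C\sqrt m\,R^{*m}$. Consequently, with $q=p^{-m}$,
\[
V=V_1+V_2,\qquad V_1=P_{j-m}*V_0,\qquad\|V_0\|_{L^2}\le C\sqrt j,\qquad\|V_2\|\le C\sqrt j/q .
\]
Let $R_q=q\int_0^\infty e^{-qs}P_s\,ds$. Since $\|V*P_s-V\|\le s\operatorname{Var}f$, we get
\[
\|V-V_1*R_q\|\le C\sqrt j/q .
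\]
The Fourier transform of $V_1*R_q$ is $q\hat V_1/(q-\Psi)$. Outside $\bigcup I_\omega$ we have $g>\varepsilon$, so its $L^2$ norm there is at most $C\sqrt j\,e^{-\varepsilon j/2}$. On $\bigcup I_\omega$ it differs from $\hat V$ by
\[
\frac{\Psi\hat V-q\hat V_2}{q-\Psi}.
\]
The numerator is $O(\sqrt j)$ by \eqref{F}, and
\[
\int_{\bigcup I_\omega}|q-\Psi|^{-2}du\le C\sum_\omega(q+|\tau_\omega|)^{-2}\le C/q .
\]
All these errors are exponentially small in $j$. Plancherel's theorem finishes the proof, because multiplication by $w$ maps both $L^2$ and finite measures boundedly into $\cM$.
\end{proof}

\hd{Proof of part (i)}
The contribution of $\omega=0$ is $\langle f\rangle_{\{0\}}=\int f(s)\varpi_s\,ds$, where
\[
\varpi_s(dy)=\frac1{2\pi\ii}\Big(\int_{\theta-\ii\delta}^{\theta+\ii\delta}e^{s(\psi(x)+\gamma)}e^{-xy}dx\Big)dy,\qquad y>0 .
\]
Let $\zeta(v)$ be the analytic solution of $\psi(\zeta(v))=v^2-\gamma$ near $v=0$, with $\zeta(0)=\theta$ and $\zeta'(0)=\sqrt2/\sigma$. The $\cM$-valued function $\zeta'(v)e^{-\zeta(v)y}dy=\sum_j\Xi_jv^j$ is analytic near $0$. The substitution $x=\zeta(v)$ and the saddle point method give, in $\cM$,
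\[
\varpi_s\sim\frac1{2\pi}\sum_{j\ge0}(-1)^j\,\Gamma(j+1/2)\,\Xi_{2j}\,s^{-j-1/2}.
\]
By the reflection formula for $\Gamma$, the function $a\varpi$ is regular with $\alpha_j=-\Xi_{2j}/(2j+1)$. These are the coefficients of the odd analytic function
\[
\Theta(v):=\sum_{j\ge0}\alpha_jv^{2j+1}=\frac{e^{-\zeta(v)y}-e^{-\zeta(-v)y}}{2y}\,dy .
\]
Choose $\kappa_0\le\kappa/2$ so that $\Theta$ is analytic for $|v|^2\le\kappa_0$. Let $k$ be any filter with $\tilde k$ supported in $\ii(-\kappa_0,\kappa_0)$. We claim that
\begin{equation}\label{low}
(k*K)(t)=a(t)\varpi_t+O(t^{-\infty}).
\end{equation}

Take $\chi\in C_c^\infty(1/2,3/2)$ equal to $1$ near $1$, and let $f(s)=k(t-s)a(s)\chi(s/t)$. Then $(k*K)(t)=\langle f\rangle+O(t^{-\infty})$ and $\langle f\rangle_{\{0\}}=a(t)\varpi_t+O(t^{-\infty})$. Let $u\in I_\omega$ with $\omega\ne0$, and put $\tau=\Im\Psi(u)$, so that $|\tau|\ge\frac34|\tau_\omega|\ge\frac34\kappa$. There are two cases.
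\begin{itemize}
\item If $g(u)\ge t^{-1/2}$, then \eqref{F} gives $|F(\Psi(u))|\le Ce^{-\sqrt t/2}/|\tau_\omega|$.
\item If $g(u)<t^{-1/2}$, the $j$th derivative of $a(s)\chi(s/t)e^{-sg(u)}$ is $O(t^{-j/2})$. The Fourier transform of $k(t-s)e^{\ii\tau s}$ is supported at distance at least $|\tau|/3$ from $0$. So this function has a $j$-fold primitive of $L^1$ norm $O(|\tau|^{-j})$. Integration by parts gives $|F(\Psi(u))|\le C_jt^{-j/2}/|\tau_\omega|$ for every $j\ge1$.
\end{itemize}
Since $\sum_{\omega\neq0}\tau_\omega^{-2}<\infty$, Lemma \ref{free} proves \eqref{low}.

The function $k*K$ decreases rapidly at $-\infty$, and \eqref{low} holds for every filter as above. So by Lemma \ref{tauber}(a), $\tilde K(z)-\Theta(\sqrt z)$ is smooth on $\ii(-\kappa_0,\kappa_0)$. By \eqref{master}, so is
\[
A(z):=\tilde N(z)\exp(-\Theta(\sqrt z))=\tilde N_0(z)\exp\big(\tilde K(z)-\Theta(\sqrt z)\big).
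\]
Now fix one such filter $k$. On $\ii(-\kappa_0,\kappa_0)$,
\[
\tilde n(z)=\frac{A(z)\cosh\Theta(\sqrt z)}{\gamma-z}+\sqrt z\,b(z),\qquad b(z):=\frac{A(z)\sinh\Theta(\sqrt z)}{\sqrt z\,(\gamma-z)} .
\]
Since $\Theta$ is odd, the first term and $b$ are smooth. By Lemma \ref{tauber}(b), $n^\flat$ is regular and its coefficients are the Taylor coefficients of $b$.

It remains to identify $b$. The function $A$ is holomorphic in a right half-disc, continuous up to the diameter, and smooth on it. It is therefore smooth up to the diameter near $0$: subtract the Poisson integral of a cut-off of its boundary values, and reflect. So we may compute the Taylor series of $b$ along $z=v^2>0$. By Frullani's integral, $\exp(-2\Theta(v))$ has Laplace transform $(\beta+\zeta(v))/(\beta+\zeta(-v))$. Hence
\[
b(z)=\frac{\tilde N(z)*(\delta_0-\exp(-2\Theta(v)))}{2v(\gamma-z)}
=-\frac{\zeta(v)-\zeta(-v)}{2v(\gamma-z)}\ \tilde N(z)*\big(e^{-\zeta(-v)y}dy\big).
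\]
With $\lambda=\gamma-z$ we have $\tilde N(z)=\EE[e^{\lambda G};M\in\cdot\,]$ and $\zeta(-v)=\vartheta_\lambda$. Thus $b(z)=-c_*(z)\nu_{\gamma-z}$, with $c_*(0)=\zeta'(0)\|N\|/(\gamma\theta)>0$. \qed

\hd{The upper bound in part (ii)}
Let $k_1$ be a filter with $\tilde k=1$ on the support of $\tilde k_1$. Let $H=K-k_1*K$, a finite signed measure on $\RR\times[0,\infty)$ with $|H|(s>t)=O(t^{-1/2})$. Wherever $\tilde k\ne1$ we have $\tilde H=\tilde K$. So \eqref{master} gives
\begin{equation}\label{high}
n^\sharp=(\delta_0-k)*N_0*\cI\exp(H).
\end{equation}

We first bound $\cI H$. We have $\cI K(t)=\langle f\rangle$ for $f(s)=a(s)e^{-\gamma(s-t)}\one_{\{s>t\}}$, and $\|f\|_*\le C/t$. By \eqref{F}, \eqref{sieve} and Lemma \ref{reson}(b),(d),
\[
\|\langle f\rangle_{\Omega\setminus\{0\}}\|\le\frac Ct\int e^{-t\sigma^2\eta^2/4}d\eta\ \Big(\sum_{\omega\ne0}e^{-2tg(\omega)}\tau_\omega^{-2}\Big)^{1/2}\le Ct^{-3/2}\big(\rho(t/8)+e^{-ct}\big).
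\]
As a function of $t$, the term $\langle f\rangle_{\{0\}}$ is regular, so $\delta_0-k_1$ annihilates it up to $O(t^{-\infty})$. For each fixed $J\ge1$ we conclude that
\[
\|\cI H(t)\|\le\Delta(t):=Ct^{-3/2}\rho(t/16)+Ct^{-J},\qquad t\ge1.
\]

Now put $L=t/(4J)$, and let $H'$ and $H''$ be the restrictions of $H$ to $s\le L$ and to $s>L$. We have $\cI H''(r)=\cI H(r)$ for $r\ge L$, and $\cI H''(r)=e^{-\gamma(L-r)}\cI H(L)$ for $r<L$. Hence $\sup_r\|\cI H''(r)\|\le\Delta(L)$. The measure $\exp(H)-\exp(H')$ is the convolution of $H''$ with a measure of norm at most $e^{\|H\|}$. Therefore
\[
\|\cI\exp(H)(t)\|\le e^{\|H\|}\Delta(L)+|\exp(H')|(s>t).
\]
With $q=(\log L)/(4L)$,
\[
\int e^{qs}\,d|H'|\le e\|H\|+L^{1/4}|H|(s>1/q)=O(1).
\]
By Markov's inequality, $|\exp(H')|(s>t)\le Ce^{-qt}=CL^{-J}$. Thus
\[
\|\cI\exp(H)(t)\|\le Ct^{-3/2}\rho(ct)+Ct^{-J}.
\]
The function $\cI\exp(H)$ is bounded on $\RR$, and $k$ and $N_0$ have rapidly decreasing tails. So by \eqref{high} the same estimate holds for $n^\sharp_t$, with new constants. Since $J$ is arbitrary, the upper bound follows. \qed

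\hd{The lower bound in part (ii)}
Let $t\to\infty$, and let $\omega=\omega(t)\in\Omega\setminus\{0\}$ and $\tau=\tau_\omega$ satisfy
\begin{equation}\label{range}
e^{2tg(\omega)}\le t^{1/4},\qquad|\tau|\le t^p,
\end{equation}
for some fixed $p$. Fix a nonzero $\varphi\ge0$ in $C_c^\infty(1,2)$, and put $\varphi_t(s)=s\varphi(s/t)$. For $|f|\le1$ we estimate
\[
Y(f)=\int\varphi_t(s)e^{-\ii\tau s}f(y)\,N(ds,dy)
\]
in two ways.

First, integration by parts gives
\[
Y(f)=\int\big((\gamma-\ii\tau)\varphi_t(s)+\varphi_t'(s)\big)e^{-\ii\tau s}n_s(f)\,ds .
\]
Since $|\tau|\ge\kappa$, each term in the expansion of $n^\flat$ contributes $O(t^{-\infty})$, by repeated integration by parts. Hence
\begin{equation}\label{Yup}
|Y(f)|\le C|\tau|\,t^2\sup_{s\ge t}|n_s^\sharp(f)|+O(t^{-\infty}).
\end{equation}

Second, differentiating \eqref{WH} in $q$ shows that $sN(ds,dy)$ is the convolution of $N$ with $w(y)P_s(dy)\,ds$. For $f_\beta(y)=e^{-\beta y}$ with $\Re\beta\ge0$, this gives
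\[
Y(f_\beta)=\int e^{-\ii\tau r-\beta x}Z(r)\,N(dr,dx),\qquad
Z(r)=\int_0^\infty\varphi\Big(\frac{r+s}t\Big)e^{-\ii\tau s}P_s(wf_\beta)\,ds .
\]
Let $Y'$ be the contribution of $r>t/2$. Since $Z(r)=O(\sqrt t)$ and $N(r>t/2)=O(t^{-1/2})$, we have $Y'=O(1)$.

For $r\le t/2$, apply Lemma \ref{free} to the function $s\mapsto\varphi((r+s)/t)e^{-\ii\tau s}$. It is supported in $[t/2,2t]$, and its norm $\|\cdot\|_*$ is polynomial in $t$. If $u\in I_{\omega'}$ with $\omega'\ne\omega$, then $|\Psi(u)-\ii\tau|\ge\frac34|\tau_{\omega'}-\tau|$. Integration by parts then gives
\[
F(\Psi(u))=O\big(t^{1-j}|\tau_{\omega'}-\tau|^{-j}\big)\quad\text{for every }j\ge1 .
\]
So only $\omega$ contributes:
\[
Z(r)=\int\varphi\Big(\frac{r+s}t\Big)e^{-sg(\omega)}\bigg(\frac1{2\pi}\int_{-\delta}^\delta\frac{e^{s(\Psi(\omega+\eta)-\Psi(\omega))}}{\theta+\beta+\ii(\omega+\eta)}\,d\eta\bigg)ds+O(t^{-\infty}).
\]
Because $g'(\omega)=0$, \eqref{der} and \eqref{range} give $\sqrt t\,\Psi'(\omega)=O(\sqrt t\,g(\omega)^{3/4})\to0$. They also give $\Psi''(\omega+\eta)\to-\sigma^2$ as $t\to\infty$ and $\eta\to0$. Rescale $\eta$ by $\sqrt s$, and use Lemma \ref{reson}(b) for domination. The inner bracket equals $(1+o(1))(2\pi\sigma^2s)^{-1/2}/(\theta+\beta+\ii\omega)$, uniformly in $s\in[t/2,2t]$ and in $\beta$. Put
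\[
Z_0(r)=\int\varphi\Big(\frac{r+s}t\Big)\frac{e^{-sg(\omega)}}{\sqrt{2\pi\sigma^2s}}\,ds .
\]
Then
\[
Z_0(0)\ge c\sqrt t\,e^{-2tg(\omega)}\ge ct^{1/4},\qquad Z_0(r)/Z_0(0)=e^{rg(\omega)}(1+O(r/t)).
\]
This ratio tends to $1$ uniformly for $r\le\sqrt t$. Its integral against $N$ over $\sqrt t<r\le t/2$ is $O(t^{1/16}t^{-1/4})$. We obtain
\begin{equation}\label{Yasy}
Y(f_\beta)=\frac{Z_0(0)}{\theta+\beta+\ii\omega}\big(\tilde N(\ii\tau)(f_\beta)+o(1)\big)+Y'+O(t^{-\infty}).
\end{equation}

Now take $\beta=-\ii\omega$. We have
\[
\int|e^{\ii(\omega y-\tau s)}-1|^2P_s(dy)=2(1-e^{-sg(\omega)})\le2sg(\omega).
\]
So the exponent in \eqref{WH}, at $q=\ii\tau$ and $\beta=-\ii\omega$, is $O(\sqrt{g(\omega)})$. Hence $e^{\ii(\omega M-\tau G)}\to1$ in probability, and $\tilde N(\ii\tau)(f_\beta)\to\|N\|$. Comparing \eqref{Yup} with \eqref{Yasy} gives
\begin{equation}\label{one}
t^{3/2}\sup_{s\ge t}\|n_s^\sharp\|\ge c\,e^{-2tg(\omega)}/|\tau_\omega|-O(t^{-\infty}).
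\end{equation}

Finally, fix $J\geq 1$ and let $C_1=8(J+1)$. If $\rho(C_1t)<t^{-J}$, there is nothing to prove. Otherwise choose $|u|\ge1$ with
\[
e^{-C_1tg(u)}/|\psi(\theta+\ii u)|\ge\rho(C_1t)/2 .
\]
For large $t$ this forces $e^{C_1tg(u)}\le t^{J+1}$ and $|\psi(\theta+\ii u)|\le2t^J$. By Lemma \ref{reson}, $u\in I_\omega$ for some $\omega\ne0$ with $g(\omega)\le g(u)$ and $|\tau_\omega|\le C|\psi(\theta+\ii u)|$. Thus \eqref{range} holds, and the right side of \eqref{one} is at least $c\rho(C_1t)-O(t^{-\infty})$. \qed

\section{Examples}\label{ex}

\begin{example}[Input without resonances]
Assume (A). If $X$ has a Gaussian part, or its L\'evy measure has a nonzero absolutely continuous part, then (B) holds and $\liminf_{|u|\to\infty}g(u)>0$. So $\rho$ decays exponentially, and $\mu_t$ has expansions of all orders in total variation.

For spectrally positive $X$, the explicit Wiener--Hopf factors give $\nu_\lambda(f_\beta)=\lambda/(\lambda+\psi(-\beta))$ for $\beta\ge0$. These are the quasi-stationary distributions classified by Yamato \cite{Ya}. Therefore
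\[
\xi_1(f_\beta)=\frac32\,\frac{\psi(-\beta)}{(\gamma+\psi(-\beta))^2}.
\]
For standard Brownian motion with drift $-1$, this equals $3(1+\beta)^{-2}-3(1+\beta)^{-4}$. It agrees with the marginal computed in the first arXiv version of \cite{PV}, once the factor $\Gamma(-1/2)/\Gamma(-3/2)=-3/2$ is restored there.
\end{example}

\begin{example}[The $M/G/1$ queue with finitely many service times]
Let $X(t)$ be the work that has arrived by time $t$, minus $t$. Suppose that the load is less than $1$, and that the service time takes finitely many positive values, each with positive probability. Then (A) and (B) hold. Let $b_1>0,b_2,\dots,b_d$ be a basis of the additive group generated by these values, and put
\[
\alpha=(b_2/b_1,\dots,b_d/b_1)\in\RR^{d-1}.
\]
Write $\dist x$ for the distance from $x$ to the integer lattice. The vector $\alpha$ is \emph{badly approximable} if $\inf_{q\ge1}q\dist{q\alpha}^{d-1}>0$, where $q$ runs over the integers.
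\end{example}

\begin{theorem}\label{mg1}
For this queue, $\|\mu_t-\nu\|\to0$ if and only if $d\ge2$. For $d\ge2$ the following hold.
\begin{enumerate}
\item[(i)] If $d=2$, then $D_0(t)\ge ct^{-1/2}$ for large $t$. If in addition $\alpha$ is badly approximable, then $D_0(t)\asymp t^{-1/2}$.
\item[(ii)] If $d=3$, then $\|\mu_t-\nu\|=O(1/t)$ if and only if $\alpha$ is badly approximable.
\item[(iii)] An expansion of order $J\ge1$ never exists if $d\le2J+1$. If $d\ge2J+2$, it exists for Lebesgue almost every $\alpha$, and for every $\alpha$ with algebraic coordinates.
\item[(iv)] For every positive function $\epsilon(t)\downarrow0$ there is a residual set of $\alpha\in\RR^{d-1}$ for which
\[
\limsup_{t\to\infty}\|\mu_t-\nu\|/\epsilon(t)=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The service times and the $b_i$ are integer combinations of each other. Hence
\[
g(u)\asymp\sum_{i\le d}\dist{ub_i/2\pi}^2,\qquad|\psi(\theta+\ii u)|\asymp1+|u| .
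\]
The first claim follows from Corollary \ref{crit}(i). Now let $d\ge2$, and compare $u$ with the nearest multiple $2\pi q/b_1$ of $2\pi/b_1$. With $\rho_\alpha(t)=\sup_{q\ge1}q^{-1}e^{-t\dist{q\alpha}^2}$, this gives
\[
c\rho_\alpha(Ct)\le\rho(t)\le C\rho_\alpha(ct)+Ce^{-ct},\qquad\cL_J\asymp\liminf_{q\to\infty}q\dist{q\alpha}^{2J}.
\]
By Dirichlet's theorem, $\rho_\alpha(t)\ge ct^{-(d-1)/2}$ and $\liminf q\dist{q\alpha}^{d-1}<\infty$. If $\alpha$ is badly approximable, then also $\rho_\alpha(t)\le Ct^{-(d-1)/2}$. Together with Theorem \ref{main} and Corollary \ref{crit}, this proves (i), (ii) and the first part of (iii).

For every $\eta>0$ we have $\dist{q\alpha}\ge cq^{-1/(d-1)-\eta}$ for almost all $\alpha$, by the Borel--Cantelli lemma. By Schmidt's theorem \cite{Sc}, the same holds for algebraic $\alpha$ whose coordinates are, together with $1$, linearly independent over $\mathbb Q$. In both cases $\cL_J=\infty$ when $2J<d-1$, which completes (iii).

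For (iv), consider the set of $\alpha$ such that $\rho_\alpha(t^2)>\sqrt{\epsilon(t)}$ for some $t\ge j$. It is open, and it contains $\mathbb Q^{d-1}$. So the intersection of these sets over $j$ is residual. Now apply \eqref{intro}.
\end{proof}

Thus the service times $1,\sqrt2$ give the speed $t^{-1/2}$. The service times $1,\sqrt[3]2,\sqrt[3]4$, whose ratios are badly approximable \cite{Sc}, give the speed $1/t$ but no expansion of order one. For $1,\sqrt2,\sqrt3,\sqrt5$ the second-order measure exists, but the next term does not.

For $d=2$ the failure is visible even in the Laplace transform, which is the setting of \cite{PV}.

\begin{proposition}\label{lap}
If $d=2$, then for every $\beta>0$ the quantity $t\big(\EE_\pi[e^{-\beta Q(t)}\mid T>t]-\nu(f_\beta)\big)$ has no finite limit as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $f=f_\beta-\nu(f_\beta)$, and suppose that $t\mu_t(f)$ converges. By \eqref{avg} the limit is $\xi_1(f)$, so $(\mu_t-\mu_t^\flat)(f)=o(1/t)$. Also $S^\sharp(t)=o(t^{-3/2})$, because $\rho(t)\to0$. The first identity in \eqref{ids} gives $n_t^\sharp(f)=o(t^{-5/2})$.

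By Dirichlet's theorem and Lemma \ref{reson}, there is a sequence $\omega\to\infty$ in $\Omega$ with $g(\omega)\le C\omega^{-2}$. Put $t=\omega^2$. Then $|\tau_\omega|\asymp\sqrt t$, condition \eqref{range} holds, and \eqref{Yup} gives $Y(f)\to0$.

We now evaluate \eqref{Yasy} for a fixed $\beta'\in\{0,\beta\}$. Here $\Lambda$ is finite and has a density in $s$. So the Riemann--Lebesgue lemma gives $\tilde N(\ii\tau_\omega)(f_{\beta'})\to\PP(G=0)>0$. By Stone's local limit theorem \cite{St65}, $\sqrt s\,P_s(wf_{\beta'})$ converges as $s\to\infty$. Since $\tau_\omega$ is bounded away from $0$, it follows that $Z(r)=o(\sqrt t)$ uniformly in $r$, and so $Y'=o(1)$. Finally, $Z_0(0)\asymp\sqrt t=\omega$. Therefore
\[
Y(f)=\big(1-\nu(f_\beta)\big)\,\PP(G=0)\,\frac{Z_0(0)}{\ii\omega}+o(1).
\]
This stays away from $0$, a contradiction.
\end{proof}

\end{document}
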